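# The exact relaxation exponent of membrane potentials in Eurich–Herrmann–Ernst networks with arbitrary topology and generic weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schünemann, Ernst and Kesseböhmer computed the stationary avalanche distribution of a randomly driven network of non-leaky integrate-and-fire units. They proved relative unique ergodicity for almost all weights, provided every unit is reachable from the drive, the input size is irrational, and a row-sum bound prevents repeated firing. Here we determine how fast equilibrium is reached, allowing any input size and repeated firing. Fix unit thresholds and a graph in which every unit is reachable. For almost all positive weights on its edges with spectral radius below one, the box discrepancy between the law of the membrane potentials and the equilibrium law has decay exponent exactly $\gamma/2$, where
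$$\gamma=\min\{m-1,\ \kappa,\ \rho+(\rho+1)/\omega\}.$$
Here $m$ is the number of possible inputs, $\kappa$ and $\rho$ count vertex-disjoint paths from the driven units, and $\omega$ is the Diophantine exponent of the input size. One degenerate type of network has $\gamma=0$ instead. If $\gamma>0$, the law of the $n$-th avalanche converges, for the worst initial state, with an exponent between $\gamma/2$ and $(\gamma+1)/2$. Both ends occur.

## I. INTRODUCTION

Cortical activity often comes in short cascades of spikes, called neuronal avalanches [2]. Theories of these cascades usually describe a stationary network. A recording or simulation, however, starts in a particular state and has finite length. To compare the two, one needs to know how quickly the initial state is forgotten and how this depends on the wiring.

The model of Eurich, Herrmann and Ernst (EHE) [3] is simple enough for exact analysis. Schünemann, Ernst and Kesseböhmer [1] extended it to arbitrary non-negative couplings. They conjugated it to a random walk on a torus, proved relative unique ergodicity for almost all weights, and expressed assembly probabilities by determinants. Their theorem gives no rate, and it does not say whether the law at time $n$ converges.

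Convergence is not automatic. The model is a continuous Abelian sandpile in the sense of Gabrielov [4], and ergodicity of lattice versions was studied in [5, 6]. Kager, Liu and Meester [6] showed that, with uniform lattice weights and a fixed irrational input, the stationary measure is unique but the law at time $n$ does not converge from any initial configuration.

Rates are known for unstructured walks on tori. Sharp discrepancy bounds on the circle are due to Su and to Hensley and Su [7]. For $r$ generators in dimension $N$, Prescott and Su [8] proved a lower bound of order $n^{-r/2}$, and an upper bound of order $n^{-r/(2N)}$ for badly approximable generators. Borda [9] treated Wasserstein distances. These results require Diophantine information about the generators. In a network the generators are constrained by the graph, and this can change the exponent.

Here we find the exponent for the membrane potentials on every reachable graph, for almost all weights. The condition in [1] asks for one path from the drive to each unit. The rate depends on how many disjoint paths there are. Section II defines the model, Section III states the results, and Section IV gives examples. The proofs are in the Appendix.

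## II. MODEL AND DYNAMICS

Let $G=([N],E)$ be a directed graph, with loops allowed. Let $\mathcal W\subset\mathbb R^E$ be the open set of non-negative matrices $W$ of spectral radius less than one such that $w_{ij}>0$ exactly when $(j,i)\in E$. "Almost every $W$" refers to Lebesgue measure on $\mathcal W$. Put
$$\Delta=\mathrm{Id}-W,\qquad M=\Delta^{-1}=\sum_{s\ge0}W^s .$$

All thresholds equal 1, and the state $u$ lies in $C=[0,1)^N$. Fix an input size $u_0>0$. At step $n$ we draw $k_n$ independently with law $p$ and add $u_0\mathbf e_{k_n}$ to the state. Then every unit $j$ with $u_j\ge1$ fires, which subtracts $\Delta\mathbf e_j$. This is repeated until the state is back in $C$. The sequence of firing sets is the avalanche $\mathrm{av}_n$, and their union is its assembly.

We also permit a pause symbol $*$ as an input, with $\mathbf e_*=0$. The model of [1] has no pauses. Let $A\subseteq[N]\cup\{*\}$ be the support of $p$, let $m=|A|$, and let $L=A\setminus\{*\}\ne\emptyset$ be the set of driven units. The graph is *$p$-reachable* if every unit lies on a directed path starting in $L$. In vector formulas, $p$ means $\sum_kp_k\mathbf e_k$.

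Write $X_n=\sum_{t\le n}\mathbf e_{k_t}$, and let $\mathcal N_n$ be the vector of spike counts up to step $n$. The state after $n$ steps from $u$ is
$$u^{(n)}=u+u_0X_n-\Delta\mathcal N_n. \tag{1}$$

The *inhabited region* $D\subseteq C$ is a fundamental domain of $\Delta\mathbb Z^N$ on which each step is a torus translation (Lemma A.1). Normalized Lebesgue measure $\mathbf P$ on $D$ is therefore stationary. We write $\bar u$ for its mean, $\mathbb P(\mathrm{av}=a)$ for the stationary avalanche law, and $\mathbb P_u$, $\mathbb E_u$ for the process started at $u$.

Reference [1] assumes
$$u_0+\sum_jw_{ij}<1\quad\text{for all }i. \tag{2}$$
We need only the spectral condition, and on a $p$-reachable graph it cannot be weakened. Indeed, suppose the spectral radius is at least one and $v\ge0$ is a left Perron vector. Firing never decreases $v\cdot u$, and reachability makes $v$ positive at a driven unit. So some avalanche almost surely fails to end.

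## III. ANALYSIS OF THE APPROACH TO EQUILIBRIUM

### A. Disjoint paths govern the relaxation of membrane potentials

The law of $u^{(n)}$ has finite support, so it cannot converge to $\mathbf P$ in total variation. We use the discrepancy
$$d_n(u)=\sup_B\big|\mathbb P_u(u^{(n)}\in B)-\mathbf P(B)\big|,$$
where $B$ ranges over boxes, that is, products of intervals. The decay exponent of a sequence is $\operatorname{ex}(x_n)=\sup\{g:x_n=O(n^{-g})\}$.

For $J\subseteq[N]$, let $r(J)$ be the largest number of pairwise vertex-disjoint directed paths from $L$ to $J$. Paths of length zero are allowed. With $\partial i=\{j:(j,i)\in E\}$, set
$$\rho=\min_i r(\partial i),\qquad \kappa=\min_i r(\partial i\cup\{i\}).$$
Then $\rho\le\kappa\le\rho+1$, and $p$-reachability means $\kappa\ge1$. Writing $\|\cdot\|$ for the distance to the nearest integer, let
$$\omega=\sup\{\sigma:\|qu_0\|<q^{-\sigma}\text{ for infinitely many }q\in\mathbb N\}\in[1,\infty].$$
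We have $\omega=1$ for almost every $u_0$, and $\omega=\infty$ for rational $u_0$.

Call the network *clocked* if there are no pauses and no edge ends in $L$. In that case $\sum_{\ell\in L}u^{(n)}_\ell$ is deterministic modulo 1, and we put $\gamma=0$. Otherwise put
$$\gamma=\min\Big\{m-1,\ \kappa,\ \rho+\frac{\rho+1}{\omega}\Big\}. \tag{3}$$

**Theorem 1.** *Let $G$ be $p$-reachable and $u_0>0$.*

*(a) For almost every $W\in\mathcal W$ and every $\varepsilon>0$,*
$$\sup_{u\in C}d_n(u)=O(n^{-\gamma/2+\varepsilon}).$$

*(b) For every $W\in\mathcal W$ and $u\in C$ we have $\operatorname{ex}(d_n(u))\le\gamma/2$. Moreover, there is $c>0$ with $d_n(u)\ge c\,n^{-\min\{m-1,\kappa\}/2}$ for all $n\ge1$.*

*Thus, for almost every $W$, the exponent is exactly $\gamma/2$ from every initial state.*

If the network is not clocked and $\omega\le\rho+1$, then $\gamma=\min\{m-1,\kappa\}$. The two bounds then agree at every time, up to the factor $n^\varepsilon$.

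The lower bound has a simple explanation. By (1), the potential of unit $i$ is determined, up to boundedly many choices, by the spike counts in $\partial i\cup\{i\}$. These counts fluctuate on the scale $\sqrt n$ in at most $r(\partial i\cup\{i\})$ directions. So some potential is concentrated on $O(n^{\kappa/2})$ values. The main work is to show that, for generic weights, (3) accounts for every obstruction.

### B. Spike counts and avalanche distributions at finite times

Define
$$s_n=\sup_{u\in C}\big|\mathbb E_u\mathcal N_n-nu_0Mp-M(u-\bar u)\big|,\qquad
\tau_n=\sup_{u\in C}\sum_a\big|\mathbb P_u(\mathrm{av}_{n+1}=a)-\mathbb P(\mathrm{av}=a)\big|.$$

**Theorem 2.** *Let $G$ be $p$-reachable and $\gamma>0$. For almost every $W\in\mathcal W$:*

*(a) $\operatorname{ex}(s_n)=\gamma/2$.*

*(b) $\gamma/2\le\operatorname{ex}(\tau_n)\le(\gamma+1)/2$.*

*(c) If $\kappa=m$ and $u_0$ is irrational, then $\operatorname{ex}(\tau_n)=\gamma/2=(m-1)/2$.*

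Part (b) turns the assembly formula of [1] into a finite-time statement. Assume also (2), and let $k\in I\cap L$. Uniformly in the initial state, the probability that $\mathrm{av}_n$ starts at $k$ and has assembly $I$ is
$$p_ku_0\,\frac{\det\big(\operatorname{diag}(W\mathbf 1_I)-W\big)_{I\setminus\{k\}}\ \det\big(\operatorname{diag}(\mathbf 1-W\mathbf 1_I)-W\big)_{[N]\setminus I}}{\det\Delta}+O(n^{-\gamma/2+\varepsilon}).$$
Subscripts on matrices denote principal submatrices. The main term is due to [1], and the error term is new.

### C. Unique ergodicity and time averages

Consider the map on $A^{\mathbb N}\times D$ that applies the first input and shifts the input sequence. Following [1], call it *relatively uniquely ergodic* if $p^{\otimes\mathbb N}\times\mathbf P$ is its only invariant probability measure with first marginal $p^{\otimes\mathbb N}$.

**Theorem 3.** *(a) Suppose that $G$ is $p$-reachable, and that $u_0$ is irrational or every unit has an incoming edge. Then relative unique ergodicity holds for almost every $W\in\mathcal W$. In all other cases it fails for every $W\in\mathcal W$.*

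*(b) Suppose that $G$ is $p$-reachable, and that $\omega=1$ or every unit has an incoming edge. For almost every $W$ and almost every input sequence, the frequencies of avalanches and of visits to boxes during the first $n$ steps differ from their stationary values by $O(n^{-1/2+\varepsilon})$, for every $\varepsilon>0$. The bound is uniform in the initial state and the box. If $m=1$, it improves to $O(n^{-1+\varepsilon})$.*

Part (a) contains the almost-everywhere ergodicity theorem of [1]. It removes (2) and settles rational input sizes.

## IV. APPLICATION TO SIMPLE NETWORK TOPOLOGIES

In these examples there are no pauses, and the weights are generic.

### A. All-to-all networks

With $m\ge2$ driven units we have $\kappa=m$ and $\rho\ge m-1$. So $\gamma=m-1$ for every $u_0$. For irrational $u_0$, the avalanche law also has exponent exactly $(m-1)/2$.

### B. Line, ring and planar networks

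Suppose all units are driven, there are no loops, and the minimum in-degree $d$ satisfies $1\le d\le N-2$. Then $r(J)=|J|$, so $\rho=d$ and $\kappa=d+1$. Theorem 1 gives the following exponents of $d_n$.

| Topology | $d$ | almost every $u_0$ | rational $u_0$ |
|---|---|---|---|
| bidirectional line | 1 | $1$ | $1/2$ |
| bidirectional ring | 2 | $3/2$ | $1$ |
| periodic grid, eight neighbours | 8 | $9/2$ | $4$ |

Cutting one link of a ring thus changes the relaxation exponent of the whole network.

### C. Two coupled modules

Take two all-to-all modules. The first consists of $m\ge2$ driven units, and the second is undriven. Join the first to the second by $b$ vertex-disjoint edges, $1\le b\le m$, and allow any edges back. Then $\gamma=\min\{m-1,b\}$, however large the degrees are.

## V. DISCUSSION

*Relation to sandpiles.* The torus description and the least action argument of Appendix A are known [1, 4, 10]. We include proofs because (2) is not assumed. Jerison, Levine and Pike [11] used dual lattices to study mixing of discrete sandpiles.

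*Relation to graph theory.* That generic ranks of transfer matrices count disjoint paths is known from structured systems theory [12, 13]. Lemma B.1 is a small variant of this fact.

*Relation to Diophantine approximation.* Bounding discrepancy through products of frequency coordinates follows Schmidt, Beck and Skriganov [14]. A general theory of almost sure exponents on manifolds of matrices, most complete for manifolds defined over the algebraic numbers, is developed in [15]. The dependence on $\omega$ parallels results of Kleinbock and Zhang on affine subspaces [16]. The new step here is Proposition C.3. It obtains the exponent for the family attached to any reachable graph and any real $u_0$, by varying one weight on each of several independent routes. Its proof does not use those theories.

*Limitations.* For the avalanche law on a general graph, the exponent is determined only within an interval of length $1/2$. Both endpoints occur (Theorem 2(c) and Appendix F). The constants depend on $W$ and are not effective. Homogeneous or symmetric weights generally form null sets, and for them Theorem 1 supplies only the lower bounds. Leaks and inhibition are not treated.

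## VI. APPENDIX

Sections A and B collect the structural facts, and Section C proves the Diophantine estimate. Sections D and E prove Theorem 1. Sections F and G prove Theorems 2 and 3.

Vector inequalities are coordinatewise, and $|\cdot|$ is the maximum norm. Constants in $\lesssim$ may depend on the network and on fixed exponents. They do not depend on $n$, the initial state, or the scales $\delta,\eta,H,T$.

### A. Basic properties of the dynamics

For $y\in\mathbb R^N$, let $Z(y)=\{z\in\mathbb Z^N:y-\Delta z<\mathbf 1\}$.

**Lemma A.1.** *The set $Z(y)$ has a least element $\nu(y)$, and the following hold.*

1. *The map $\nu$ is non-decreasing, $\nu(y+\Delta z)=\nu(y)+z$ for $z\in\mathbb Z^N$, and $\nu(y)\ge M(y-\mathbf 1)$.*
2. *The set $D=\{y:\nu(y)=0\}$ is a fundamental domain of $\Delta\mathbb Z^N$, with reduction map $\pi(y)=y-\Delta\nu(y)$. It is a finite disjoint union of boxes in $C$.*
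3. *The vector $\mathcal N_n$ is the least non-negative element of $Z(u+u_0X_n)$. If $u\in D$, or if $u_0MX_n\ge M\mathbf 1$, then $u^{(n)}=\pi(u+u_0X_n)$.*
4. *Only finitely many avalanches are possible. For a given input, the states producing a given avalanche form a box.*

*Proof.* The set $Z(y)$ is non-empty because a full-rank lattice meets every translated open orthant. It is bounded below by $M(y-\mathbf 1)$ because $M\ge0$. It is closed under coordinatewise minima because $W\ge0$. So it has a least element. Part 1 and the fundamental domain property follow from the definition.

If $y\in D$ had $y_i<0$, then $-\mathbf e_i$ would belong to $Z(y)$. Hence $D\subseteq C$. A point $y\in C$ lies outside $D$ exactly when $y+\Delta z<\mathbf 1$ for some non-zero integer vector with $0\le z\le M\mathbf 1$. These are finitely many orthants, which proves part 2.

Put $y=u+u_0X_n$. The set $Z(y)$ has a non-negative element, for example $\nu(y+\mathbf 1)$. Let $z$ be any such element. While the running spike counts are at most $z$, a unit $i$ that has fired $z_i$ times has potential at most $(y-\Delta z)_i<1$, so it cannot fire. The counts therefore never exceed $z$. Thus the avalanches end, and the final count lies in $Z(y)$. Either extra hypothesis in part 3 gives $\nu(y)\ge0$, and hence $\mathcal N_n=\nu(y)$.

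The same argument bounds the spike count of a single avalanche by $\nu((1+u_0)\mathbf 1)$. Given the earlier generations, whether unit $i$ fires is a threshold condition on $u_i$. This proves part 4. ∎

If $G$ is $p$-reachable, each row of $M$ has a positive entry in a column of $L$. So $u_0MX_n\ge M\mathbf 1$ holds once each driven unit has received a fixed number of inputs. This happens eventually almost surely, and it fails at time $n$ with probability $O(e^{-cn})$.

Under (2), $D$ is the region of [1]. That region is obtained from $C$ by removing, for each non-empty $I$, the set where $y_i<(W\mathbf 1_I)_i$ for all $i\in I$. For $y\in C$, these inequalities give $y+\Delta\mathbf 1_I<\mathbf 1$. Conversely, suppose $y+\Delta z<\mathbf 1$ with $0\ne z\ge0$, and let $I$ be the set where $z$ is maximal. Then $z\le(z_{\max}-1)\mathbf 1+\mathbf 1_I$, so $y_i<1-z_{\max}+(Wz)_i\le(W\mathbf 1_I)_i$ on $I$.

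### B. Ranks count disjoint paths

Set $M_{j*}=0$. Let $v_j$ be the class of $(M_{j\ell})_{\ell\in A}$ in $\mathbb R^A/\mathbb R\mathbf 1$.

**Lemma B.1.** *For every $W\in\mathcal W$, the submatrix $M_{J,L}$ has rank at most $r(J)$. On an open subset of $\mathcal W$ of full measure, equality holds for all $J$, and $(v_j)_{j\in J}$ has rank $\min\{r(J),m-1\}$.*

*Proof.* By Menger's theorem, some set $S$ of $r(J)$ vertices meets every walk from $L$ to $J$. The entry $M_{j\ell}$ is the total weight of the walks from $\ell$ to $j$. Splitting each walk at its last visit to $S$ gives $M_{j\ell}=\sum_{s\in S}c_{js}M_{s\ell}$, with $c_{js}$ independent of $\ell$. This proves the upper bounds.

For $h\le r(J)$, take $h$ disjoint paths from $L$ to $J$, shortened so that each meets $L$ only at its start. Give their edges weight 1 and all other edges weight 0. This matrix is nilpotent. The rows of $M$ at the endpoints, restricted to $A$, are distinct unit vectors. They are independent, and they remain so modulo $\mathbf 1$ if $h\le m-1$. The relevant minors are therefore non-zero rational functions of the weights, and they vanish only on a closed null set. ∎

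We call these $W$ *generic*. The *rank* of $J$ will mean the rank of $(v_j)_{j\in J}$, and $J$ is *independent* if its rank is $|J|$. Both notions are the same for all generic $W$.

### C. Nearly resonant frequencies are large

The characters of the torus are $y\mapsto e^{2\pi i\xi\cdot y}$, with $\xi$ in the dual lattice $\Gamma_W=\{\xi:\Delta^T\xi\in\mathbb Z^N\}$. With $\xi_*=0$, define
$$\operatorname{ht}(\xi)=\prod_{i=1}^N(1+|\xi_i|),\qquad \operatorname{res}(\xi)=\max_{\ell,\ell'\in A}\|u_0(\xi_\ell-\xi_{\ell'})\|.$$
Fix a compact cube $K$ of generic matrices. Countably many such cubes cover the generic set. Constants in the measure estimates below may depend on $K$.

**Lemma C.1.** *Let $J$ be independent. For each $j\in J$, choose an edge $(j,a_j)$ and a number $\eta_j\in(0,1]$. Let $\mathcal Q\subset\mathbb R^N$ be a cube of side 1, and let $\delta>0$. The set of $W\in K$ for which some $\xi\in\Gamma_W\cap\mathcal Q$ satisfies*
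$$\operatorname{res}(\xi)\le\delta,\qquad|\xi_{a_j}|\ge\eta_j\quad(j\in J)$$
*has measure $\lesssim\prod_{j\in J}(\delta/\eta_j)$, uniformly in $\mathcal Q$.*

*Proof.* The case $J=\emptyset$ is trivial. By Fubini's theorem we may freeze all weights except $w_{a_jj}$, $j\in J$. Fix $W^\circ\in K$ in this slice, and write $w_{a_jj}=w^\circ_{a_jj}+t_j$. Here $|t_j|$ is at most the side length of $K$. For $\xi\in\Gamma_W\cap\mathcal Q$, put $\lambda=\Delta^T\xi\in\mathbb Z^N$ and
$$z=(\Delta^\circ)^T\xi=\lambda+\sum_{j\in J}t_j\xi_{a_j}\mathbf e_j .$$

The vector $z$ ranges over a set of bounded diameter. So $\lambda_j=z_j$ has $O(1)$ possible values for $j\notin J$. For $j\in J$, the integer $\lambda_j$ has $O(1+H_j)$ possible values, where $H_j=\sup_{\xi\in\mathcal Q}|\xi_{a_j}|$.

Fix $\lambda$. Then $\xi=(M^\circ)^Tz$ is an affine function of $z_J$, and $t=\Phi(z_J)$, where
$$\Phi_j=\frac{z_j-\lambda_j}{\xi_{a_j}},\qquad
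\frac{\partial\Phi_j}{\partial z_{j'}}=\frac{\mathbf 1_{j=j'}-\Phi_jM^\circ_{j'a_j}}{\xi_{a_j}}.$$
Let $Y$ be the set of $z_J$ for which $\xi\in\mathcal Q$, the inequalities in the lemma hold, and $\Phi(z_J)$ gives a point of $K$. On $Y$, $\Phi$ is bounded and
$$1+H_j\le2+|\xi_{a_j}|\le3|\xi_{a_j}|/\eta_j.$$
The Jacobian determinant of $\Phi$ on $Y$ is therefore $O\big(\prod_j\eta_j^{-1}(1+H_j)^{-1}\big)$.

Fix $\ell_0\in A$. Since $J$ is independent, the affine map $z_J\mapsto\big(u_0(\xi_\ell-\xi_{\ell_0})\big)_{\ell\in A}$ is injective. By compactness of $K$, its largest minor of order $|J|$ is bounded away from zero. On $Y$, the corresponding $|J|$ coordinates range over intervals of bounded length and lie within $\delta$ of integers. Hence $\operatorname{Leb}(Y)\lesssim\delta^{|J|}$.

The measure of $\Phi(Y)$ is at most the integral of the absolute Jacobian determinant over $Y$. Summing over $\lambda$ cancels the factors $1+H_j$ and proves the lemma. ∎

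The next lemma handles frequencies close to integer vectors, where the arithmetic of $u_0$ enters.

**Lemma C.2.** *Let $m\ge2$, $\omega<\sigma<\infty$ and $\beta=\sigma/(\sigma+1)$. Suppose $0<\delta\le\eta\le1$ and $2\le T\lesssim\delta^{-m}$. Consider the non-constant $q\in\mathbb Z^A$ with*
$$\prod_{\ell\in A}(1+|q_\ell|)\le T,\qquad\|u_0(q_\ell-q_{\ell'})\|\le\eta\quad(\ell,\ell'\in A).$$
*If $m=2$, require also that $q$ has a zero coordinate. The number of such $q$ is $\lesssim\eta\big(T+(T/\delta)^\beta\big)\log^mT$.*

*Proof.* Note that $\beta>1/2$ and that $\|su_0\|\gtrsim s^{-\sigma}$ for integers $s\ge1$. For $H\ge1$, let $\mathcal B(H)$ count the integers $1\le s\le H$ with $\|su_0\|\le\eta$. Put $b(H)=H^\beta\eta^{1-\beta}$.

Dirichlet's theorem with $R=(H/\eta)^\beta$ gives a reduced fraction $P/Q$ with $Q\le R$ and $|Qu_0-P|\le1/R$. It follows that $Q\gtrsim R^{1/\sigma}$. For $Q$ consecutive integers $s$, the points $su_0$ modulo 1 lie within $1/Q$ of distinct points of a shifted grid of mesh $1/Q$. Hence
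$$\mathcal B(H)\lesssim(1+H/Q)(1+Q\eta)\lesssim1+b(H)+H\eta.$$
Moreover, $\mathcal B(H)\ge1$ forces $\eta\gtrsim H^{-\sigma}$, that is, $b(H)\gtrsim1$.

Split the vectors $q$ into $O(\log^mT)$ dyadic classes $H_a\le1+|q_a|<2H_a$. Number the coordinates so that $H_1\le\dots\le H_m$, and write $b_a=b(H_a)$. Choose first $q_1$, and then the differences $q_a-q_1$. Since $q$ is non-constant, $b_m\gtrsim1$. So a class contains
$$\lesssim H_1(b_m+H_m\eta)\prod_{a=2}^{m-1}(1+b_a+H_a\eta)$$
vectors.

Expand this product. Both $1$ and $b_a$ are at most $H_a^\beta\le H_a$, so every term containing a factor $H_a\eta$ is at most $T\eta$. If $m=2$, then $H_1=1$, and the remaining term is at most $T^\beta\eta^{1-\beta}$. If $m\ge3$, the remaining terms are
$$\lesssim H_1(1+b_2)(H_3\cdots H_m)^\beta\eta^{1-\beta}
\le T^\beta\eta^{1-\beta}\big(1+(H_1\eta)^{1-\beta}\big),$$
where we used $H_1\le(H_1H_2)^\beta$. Since $H_1\le T^{1/m}\lesssim1/\delta$, the last bracket is $\lesssim(\eta/\delta)^{1-\beta}\le(\eta/\delta)^\beta$. In both cases the remaining terms are $\lesssim\eta(T/\delta)^\beta$. ∎

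**Proposition C.3.** *Let $G$ be $p$-reachable and $0<g<\gamma$. For almost every $W\in\mathcal W$ there is $c>0$ such that*
$$\operatorname{ht}(\xi)\operatorname{res}(\xi)^g\ge c\qquad\text{for all }\xi\in\Gamma_W\setminus\{0\}.$$

*Proof.* Let $\delta$ be small and $T=\delta^{-g}$. Call $W\in K$ *bad* if some non-zero $\xi\in\Gamma_W$ has $\operatorname{ht}(\xi)\le T$ and $\operatorname{res}(\xi)\le\delta$. We show that the bad set has measure $O(\delta^{c'})$ for some $c'>0$. The Borel–Cantelli lemma along $\delta=2^{-s}$ then gives the claim.

Since $\lambda=\Delta^T\xi$ is a non-zero integer vector, some unit $i$ has $|\xi_i|\ge c_0$, where $c_0>0$ depends only on $K$. Fix a sufficiently small constant $\eta_0\in(0,c_0)$. Put $h=\lceil\gamma\rceil$, so that $h\le\min\{m-1,\kappa\}$.

*Case 1: there are an independent set $J$ of size $h$ and edges $(j,a_j)$, $j\in J$, with $|\xi_{a_j}|\ge\eta_0$.*

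The region $\operatorname{ht}\le T$ is covered by $O(T\log^NT)$ unit cubes. By Lemma C.1, this case contributes measure $O(\delta^{h-g}\log^NT)$, which suffices.

*Case 2: there is no such set.*

Then $\partial i$ has rank less than $h$. Its rank is at least $\min\{\rho,m-1\}$, while $h\le\min\{\rho+1,m-1\}$. Hence $\partial i$ has rank exactly $\rho$, and
$$h=\kappa=\rho+1\le m-1.$$
Also $\gamma>\rho$, so $\omega<\infty$.

We first show that $\xi$ is close to an integer vector supported on $L$. Choose an independent set $J_0\subseteq\partial i$ of size $\rho$, and define
$$F=\big\{j:v_j\in\operatorname{span}(v_{j'}:j'\in J_0)\big\},\qquad
\eta=\max\{|\xi_a|:(j,a)\in E,\ j\notin F\},$$
with $\max\emptyset=0$. The set $J_0\cup\{j\}$ is independent for $j\notin F$. As Case 1 fails, $\eta<\eta_0$.

Let $S=\{a:\partial a\subseteq F\}$. If $a\notin S$, then $|\xi_a|\le\eta$. If $a\in S$, three facts hold.

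- We have $a\notin F$. Indeed, $\partial a\cup\{a\}$ has rank at least $\rho+1$, while $F$ has rank $\rho$.
- We have $a\in L$. Otherwise $M=\mathrm{Id}+WM$ would give $v_a=\sum_jw_{aj}v_j$, and hence $a\in F$.
- We have $|\xi_a-\lambda_a|=|\sum_bw_{ba}\xi_b|\lesssim\eta$, because $a\notin F$.

Set $q_a=\lambda_a$ on $S$ and $q_a=0$ elsewhere. Then $q$ is supported on $L$ and $|\xi-q|\lesssim\eta$. For small $\eta_0$ we have $q\ne0$ and $|\xi-q|\le1/2$.

Let $\bar\eta$ be the least number of the form $2^s\delta$, with integer $s\ge0$, that is at least $\eta$. It takes $O(\log(1/\delta))$ values. For a constant $C_1\ge1$,
$$\operatorname{ht}(q)\le C_1T,\qquad\operatorname{res}(q)\le C_1\bar\eta,$$
and $C_1\bar\eta\le1$ when $\eta_0$ and $\delta$ are small.

For fixed $q$ and $\bar\eta$, the corresponding matrices $W$ form a set of measure
$$\lesssim\delta^{\rho+1}/\bar\eta. \tag{4}$$
To see this, apply Lemma C.1 to the unit cube centred at $q$. If $\bar\eta=\delta$, use the edges from $J_0$ to $i$. If $\bar\eta>\delta$, add an edge $(j,a)$ with $j\notin F$ and $|\xi_a|=\eta>\bar\eta/2$. There are boundedly many choices of these edges.

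Now regard $q$ as an element of $\mathbb Z^A$, with $q_*=0$ if $*\in A$.

If $\rho=0$, reachability gives $F=\emptyset$, so $S$ consists of the units without incoming edges. The network is not clocked, because $\gamma>0$. Hence $A\not\subseteq S$, so $q$ has a zero coordinate and is non-constant. This covers the case $m=2$.

If $\rho\ge1$, there are $O(T^{1/m})$ constant vectors $q$. By (4), summed over $\bar\eta$, they contribute $O(\delta^{\rho-g/m})$. The exponent is positive because $g<m$.

For non-constant $q$, choose $\sigma>\omega$ with $g<\rho+(\rho+1)/\sigma$. Equivalently, $\beta(g+1)<\rho+1$. By Lemma C.2 and (4), these vectors contribute
$$\lesssim\big(\delta^{\rho+1-g}+\delta^{\rho+1-\beta(g+1)}\big)\log^{m+1}(1/\delta).$$
Both exponents are positive, which completes the proof. ∎

### D. Upper bound on the discrepancy

**Lemma D.1.** *If $W$ satisfies the conclusion of Proposition C.3, then for $\delta>0$ and $H\ge2$,*
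$$\sum_{\substack{\xi\in\Gamma_W,\ 0<|\xi|\le H\\ \operatorname{res}(\xi)\le\delta}}\frac1{\operatorname{ht}(\xi)}\lesssim\delta^g\log^NH .$$

*Proof.* Consider a dyadic class $H_i\le1+|\xi_i|<2H_i$, and put $T=\prod_iH_i$. It suffices to show that the class contains $O(T\delta^g)$ terms.

Put $T_0=c_1\delta^{-g}$, with $c_1$ so small that every non-zero $\xi\in\Gamma_W$ with $\operatorname{res}(\xi)\le2\delta$ has height greater than $2^NT_0$. If $T_0<1$, the trivial count $O(T)$ suffices.

Otherwise, a class containing a term has $T>T_0\ge1$. Choose $1\le h_i\le H_i$ with $\prod_ih_i=T_0$, and cover the class by $O(T/T_0)$ boxes with sides $h_i$. The difference of two terms in one box has height at most $2^NT_0$ and $\operatorname{res}\le2\delta$, so it is zero. Each box therefore holds at most one term. ∎

The next lemma is a version of the Erdős–Turán–Koksma inequality.

**Lemma D.2.** *Let $\mu$ be a measure on $D$ of mass at most 1, and put $\hat\mu(\xi)=\int e^{2\pi i\xi\cdot y}\,d\mu(y)$. For every box $B$ and $H\ge2$,*
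$$|\mu(B)-\mu(D)\mathbf P(B)|\lesssim H^{-1/2}+\sum_{\xi\in\Gamma_W,\ 0<|\xi|\le H}\frac{|\hat\mu(\xi)|}{\operatorname{ht}(\xi)}.$$

*Proof.* By Lemma A.1 we may assume $B\subseteq D$. Put $\varepsilon=H^{-1/2}$. Enlarge, respectively shrink, $B$ by $\varepsilon$ on each side. Convolve the two indicators with a fixed smooth probability density, rescaled to have support in $(-\varepsilon,\varepsilon)^N$. This gives functions $0\le f^-\le\mathbf 1_B\le f^+$ with
$$\int(f^+-f^-)\lesssim\varepsilon,\qquad|\hat f^\pm(\xi)|\lesssim\operatorname{ht}(\xi)^{-1}(1+\varepsilon|\xi|)^{-2N-1}.$$
Periodize the three functions over $\Delta\mathbb Z^N$. This leaves $\mathbf 1_B$ unchanged on $D$. Expand the periodizations of $f^\pm$ by Poisson summation and integrate against $\mu$. The zero frequency gives $\mu(D)\mathbf P(B)+O(\varepsilon)$. Frequencies with $|\xi|>H$ contribute $O(\varepsilon^{-2N-1}H^{-N-1})=O(\varepsilon)$. The others give the stated sum. ∎

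*Proof of Theorem 1(a).* We may assume $\gamma>0$. Fix $0<g<\gamma$. By Appendix A we may replace $u^{(n)}$ with $\pi(u+u_0X_n)$, at a cost $O(e^{-cn})$ that is uniform in $u$. The Fourier coefficients of this law have modulus $|\phi(\xi)|^n$, where
$$\phi(\xi)=\sum_{\ell\in A}p_\ell e^{2\pi iu_0\xi_\ell},\qquad
1-|\phi(\xi)|^2=2\sum_{\ell,\ell'}p_\ell p_{\ell'}\sin^2\big(\pi u_0(\xi_\ell-\xi_{\ell'})\big)\gtrsim\operatorname{res}(\xi)^2.$$
Apply Lemma D.2 with $H=n^g+2$. Group the frequencies by the least $s\ge0$ with $\operatorname{res}(\xi)\le2^sn^{-1/2}$. For $n\ge2$, Lemma D.1 gives
$$d_n(u)\lesssim n^{-g/2}+\log^Nn\sum_{s\ge0}e^{-c4^s}(2^sn^{-1/2})^g\lesssim n^{-g/2}\log^Nn.$$
Let $g$ increase to $\gamma$ along a sequence. ∎

### E. Lower bound on the discrepancy

**Lemma E.1.** *Let $W\in\mathcal W$ and $u\in C$.*

1. *For every $n\ge1$, some coordinate of $u^{(n)}$ has an atom of mass $\gtrsim n^{-\min\{m-1,\kappa\}/2}$.*
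2. *Let $0<\sigma<\omega$. Along a sequence $n\to\infty$, some coordinate of $u^{(n)}$ lies in an interval of length $o(\alpha_n)$ with probability $\alpha_n\gtrsim n^{-(\rho+(\rho+1)/\sigma)/2}$.*

*Proof.* By Chebyshev's inequality, the event $|X_n-np|\le\sqrt{2n}$ has probability at least $1/2$. We work on this event.

There $X_n$ takes $O(n^{(m-1)/2})$ values, and it determines $u^{(n)}$ by Lemma A.1. By (1), $\mathcal N_n=u_0MX_n+O(1)$. Lemma B.1 then places the integer vector $(\mathcal N_n)_J$ within bounded distance of a disc of radius $O(\sqrt n)$ and dimension at most $r(J)$. So $(\mathcal N_n)_J$ takes $O(n^{r(J)/2})$ values.

Coordinate $i$ of (1) reads
$$u^{(n)}_i=u_i+u_0X_{n,i}-\mathcal N_{n,i}+\sum_{j\in\partial i}w_{ij}\mathcal N_{n,j}\in[0,1). \tag{5}$$
Given the counts on $\partial i\cup\{i\}$, it has at most $1+1/u_0$ possible values. Choose $i$ attaining $\kappa$. Part 1 follows from the pigeonhole principle.

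For part 2, choose $i$ attaining $\rho$. Take integers $Q\to\infty$ with $\|Qu_0\|=o(Q^{-\sigma})$, and put $n=\lceil Q^{2\sigma/(\rho+1)}\rceil$. Modulo 1, the number $u_0X_{n,i}$ lies in $Q$ arcs of length
$$O\big(\sqrt n\,\|Qu_0\|/Q\big)=o\big(n^{-\rho/2}/Q\big).$$
Reducing (5) modulo 1 shows that $u^{(n)}_i$ lies in $O(Qn^{\rho/2})$ intervals of at most this length. One of them has probability $\gtrsim n^{-\rho/2}/Q$, and $Q\le n^{(\rho+1)/(2\sigma)}$. ∎

*Proof of Theorem 1(b).* The marginals of $\mathbf P$ have bounded densities. So Lemma E.1 gives the bound valid for all $n$. Letting $\sigma\uparrow\omega$, it also gives the bound on the exponent when the network is not clocked.

In a clocked network, $\mathbf 1_L\in\Gamma_W$. The corresponding character has $\mathbf P$-mean zero, while its value at $u^{(n)}$ is deterministic and has modulus 1. Approximating the character uniformly by a step function on boxes shows that $\inf_nd_n(u)>0$. ∎

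### F. Spike counts and avalanche distributions

Define the $\Delta\mathbb Z^N$-periodic function
$$R_n(y)=M\big(\bar u-\mathbb E\,\pi(y+u_0X_n)\big)=\mathbb E\,\nu(y+u_0X_n)-M(y+nu_0p-\bar u).$$
Put $s'_n=\sup_y|R_n(y)|$. Initial states in $D$ show that $s_n'\le s_n$.

*Proof of Theorem 2(a).* By (1), $s_n=\sup_u|M(\bar u-\mathbb E_uu^{(n)})|\lesssim\sup_ud_n(u)$.

For the lower bound, let $u\in D$. Suppose that $u^{(n)}_i\in[a,b)\subseteq[0,1)$ with probability $\alpha$. On this event, monotonicity and the definition of $\nu$ give
$$\nu\big(u^{(n)}+(1-b)\mathbf e_i\big)=0,\qquad\nu_i\big(u^{(n)}+(1-a)\mathbf e_i\big)\ge1.$$
Off the event, $\nu_i$ at the second point is still at least $\nu_i$ at the first. Comparing $R_n$ at $u+(1-a)\mathbf e_i$ and $u+(1-b)\mathbf e_i$ therefore yields
$$2s'_n\ge\alpha-M_{ii}(b-a).$$
Lemma E.1 now gives $\operatorname{ex}(s'_n)\le\gamma/2$. So $s_n$ and $s_n'$ both have exponent $\gamma/2$. ∎

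*Proof of Theorem 2(b).* Part 4 of Lemma A.1 gives $\tau_n\lesssim\sup_ud_n(u)$, so $\operatorname{ex}(\tau_n)\ge\gamma/2$.

For $k\in L$, consider the spike count vector of an avalanche, multiplied by the indicator that it starts at $k$. This is a bounded function of the avalanche. From $u\in D$, its mean at step $n+1$ is
$$p_k\big(u_0M\mathbf e_k+R_n(u+u_0\mathbf e_k)-R_n(u)\big).$$
Averaging over $\mathbf P$ shows that its stationary mean is $p_ku_0M\mathbf e_k$. Hence
$$|R_n(y+u_0\mathbf e_k)-R_n(y)|\lesssim\tau_n\qquad(y\in\mathbb R^N,\ k\in L). \tag{6}$$

Let $x=\lfloor n'p\rfloor$. We have $R_{n+n'}(y-u_0x)=\mathbb E\,R_n\big(y+u_0(X_{n'}-x)\big)$ and $\mathbb E|X_{n'}-x|\lesssim\sqrt{n'}$. Iterating (6) gives
$$s'_n\le s'_{n+n'}+O\big(\sqrt{n'}\,\tau_n\big).$$
Take $n'=\lceil n^{1+\varepsilon}\rceil$, along a sequence on which $s'_n=n^{-\gamma/2+o(1)}$. Since $\gamma>0$, part (a) gives $s'_{n+n'}=o(s'_n)$. So $\tau_n\ge n^{-(\gamma+1+\varepsilon)/2+o(1)}$ along this sequence. Let $\varepsilon\downarrow0$. ∎

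*Proof of Theorem 2(c).* Since $m=\kappa\le|L|$, there are no pauses. Also $\rho\ge m-1$, so $\gamma=m-1$. We may assume that $W$ is generic and that $1$, $u_0$ and the edge weights are linearly independent over $\mathbb Q$.

Fix a unit $i$. Put
$$\nu^-(y)=\lim_{t\downarrow0}\nu(y-t\mathbf e_i),\qquad\mathcal J(y)=\nu_i(y)-\nu^-_i(y)\ge0.$$
If $\mathcal J(y)>0$, then $\nu^-(y)\notin Z(y)$, which forces $(y-\Delta\nu^-(y))_i=1$. Fix a point $y$ with $\mathcal J(y)>0$. One is obtained by raising coordinate $i$ of a point of $D$ to 1.

Suppose $x\in\mathbb Z^L$ and $\mathcal J(y+u_0x)>0$. Then $z=\nu^-(y+u_0x)$ satisfies
$$y_i+u_0x_i-z_i+\sum_{j\in\partial i}w_{ij}z_j=1.$$
By rational independence, the restriction of $z$ to $\partial i\cup\{i\}$ does not depend on $x$. On the other hand, $z=u_0Mx+O(1)$, and $M_{\partial i\cup\{i\},L}$ has rank $|L|$. So only finitely many such $x$ exist. Replace $y$ by $y+u_0x$ for one with the largest coordinate sum. Now $\mathcal J(y)\ge1$, and $\mathcal J(y+u_0x)=0$ whenever $x\in\mathbb Z^L$ has positive coordinate sum.

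Let $x_n$ be a most likely value of $X_n$, and put $y_n=y-u_0x_n$. The jump of $(R_n)_i$ in direction $i$ at $y_n$ is
$$\mathbb E\,\mathcal J\big(y+u_0(X_n-x_n)\big)\ge\mathbb P(X_n=x_n)\gtrsim n^{-(m-1)/2}.$$
For $k\in L$, the jump at $y_n+u_0\mathbf e_k$ is zero, because $X_n-x_n+\mathbf e_k$ has coordinate sum 1. By (6), $\tau_n\gtrsim n^{-(m-1)/2}$. Together with part (b), this proves the claim. ∎

*The upper endpoint in Theorem 2(b) also occurs.* Take two driven units, each with a loop, with no other edges and no pauses. Then $\gamma=1$ and $\nu_k(y)=\lfloor(y_k-w_{kk})/(1-w_{kk})\rfloor$.

On $D$, the avalanche caused by input $k$ is determined by its number of spikes, which takes at most two consecutive values. So its law is determined by its mean. Hence $\tau_n$ is bounded by a constant times the supremum of the left side of (6), plus $O(e^{-cn})$.

The coordinate $R_n(y)_k$ depends only on $y_k$. It equals $\mathbb E\,R_{\lfloor n/2\rfloor}(y+u_0Y\mathbf e_k)_k$, where $Y$ is binomial with parameters $\lceil n/2\rceil$ and $p_k$. The laws of $Y$ and $Y+1$ differ by $O(n^{-1/2})$ in total variation. Thus $\tau_n\lesssim n^{-1/2}s_{\lfloor n/2\rfloor}+e^{-cn}$, and $\operatorname{ex}(\tau_n)=1$ for almost every $W$.

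### G. Relative unique ergodicity and time averages

We apply Sections B–D to the enlarged alphabet $A\cup\{*\}$, and write $\operatorname{res}_*$ for the corresponding function. It is comparable to $\max_{\ell\in L}\|u_0\xi_\ell\|$. We keep the original drive and its function $\phi$, for which $\operatorname{Re}(1-\phi(\xi))\gtrsim\operatorname{res}_*(\xi)^2$. With $\zeta_t=e^{2\pi iu_0\xi\cdot X_t}$,
$$(1-\phi)\sum_{t<n}\zeta_t=\zeta_0-\zeta_n+\sum_{t<n}(\zeta_{t+1}-\phi\zeta_t). \tag{7}$$
The last sum is a martingale with increments $O(\operatorname{res}_*(\xi))$.

*Proof of Theorem 3(a).* Assume the stated conditions. By reachability, every singleton is independent for the enlarged alphabet. Apply Lemma C.1 with $|J|=1$ and let $\delta\to0$, for countably many cubes and values of $\eta_j$. For almost every $W$, any $\xi\in\Gamma_W$ with $\operatorname{res}_*(\xi)=0$ must then vanish at all units with an incoming edge.

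Such a $\xi$ has $W^T\xi=0$, so it is an integer vector. It is supported on units without incoming edges, and these are driven. If any such unit exists, $u_0$ is irrational by assumption. Hence $\xi=0$. So $\phi(\xi)\ne1$ for every non-zero $\xi\in\Gamma_W$.

Let $\mu$ be an invariant measure with the required marginal, and let $0\ne\xi\in\Gamma_W$. Let $f$ be a function of the first $s$ inputs, and let $f_t$ be its shift by $t$ steps. Invariance gives
$$\Big|\int f\,e^{2\pi i\xi\cdot u}\,d\mu\Big|\le\mathbb E\Big|\frac1n\sum_{t<n}f_t\zeta_t\Big|.$$
The variables $(f_t-\mathbb Ef)\zeta_t$ are orthogonal at time separations of at least $s$. By (7), $n^{-1}\sum_{t<n}\zeta_t\to0$ in $L^2$. So the right side tends to zero. All these integrals vanish, and therefore $\mu$ is the product measure.

For the converse, take $\xi=M^T\mathbf e_i$ if unit $i$ is unreachable. Take $\xi=Q\mathbf e_i$ if $u_0=P/Q$ is rational and unit $i$ has no incoming edge. In both cases $0\ne\xi\in\Gamma_W$ and $\operatorname{res}_*(\xi)=0$. Multiplying $\mathbf P$ by $1+\cos(2\pi\xi\cdot u)$ gives a second invariant measure. ∎

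*Proof of Theorem 3(b).* For the enlarged alphabet, the network is not clocked and the exponent (3) is at least 1. So for almost every $W$, Lemma D.1 holds for $\operatorname{res}_*$ and every $0<g<1$. For $k\in A$, let
$$\mu_k=\frac1n\sum_{t<n}\mathbf 1_{\{k_{t+1}=k\}}\,\delta_{\pi(u+u_0X_t)}.$$
Its mass and the moduli of its Fourier coefficients do not depend on $u$.

Put $\theta_n=\sqrt{(\log n)/n}$. Apply Azuma's inequality to the real and imaginary parts of the martingale in (7), and of $\sum_{t<n}(\mathbf 1_{\{k_{t+1}=k\}}-p_k)\zeta_t$. There are polynomially many frequencies with $|\xi|\le n^2$. A union bound and the Borel–Cantelli lemma show that almost surely, for all large $n$,
$$\mu_k(D)=p_k+O(\theta_n),\qquad|\hat\mu_k(\xi)|\lesssim\min\Big\{1,\frac{\theta_n}{\operatorname{res}_*(\xi)}\Big\}\quad(0<|\xi|\le n^2).$$
The boundary term of (7) contributes $O(n^{-1}\operatorname{res}_*(\xi)^{-2})$, which is absorbed when $\operatorname{res}_*(\xi)\ge\theta_n$. If $m=1$, summing a geometric series gives the same bounds with $\theta_n=1/n$.

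By Lemmas D.1 and D.2,
$$\sup_{u,B}|\mu_k(B)-p_k\mathbf P(B)|\lesssim\theta_n+\log^Nn\sum_{s\ge0}2^{-s}(2^s\theta_n)^g\lesssim\theta_n^g\log^Nn.$$
By Appendix A, $u^{(t)}=\pi(u+u_0X_t)$ after an almost surely finite time that does not depend on $u$. The earlier steps change frequencies by $O(1/n)$. Summing over $k$ gives the claim for boxes, and part 4 of Lemma A.1 gives it for avalanches. Let $g\uparrow1$. ∎
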